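\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A linear-work parallel algorithm for local heating\\ with convex penalties at fixed storage levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the local heating problem, a boiler with a heat buffer is switched on or off in each of $T$ time intervals so that a given demand is met at minimum cost. Fink and Hurink solved it in time $\Oh(T\alpha(T))$, not counting the sorting of the prices. We allow, in addition, time-dependent convex piecewise linear costs on the content of the buffer, which model backlogging and comfort bands. If the demands are non-negative and the breakpoints of these costs lie at $K\le T$ fixed levels, our deterministic algorithm finds an optimal plan from unsorted prices with $\Oh((K+1)T)$ arithmetic operations, which is linear in the input size. With the same number of operations, it runs in time $\Oh(\log T\,(\log\log T)^2)$ on a CRCW PRAM. This time is optimal up to a factor $\Oh((\log\log T)^3)$, even without storage costs.
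\end{abstract}

\section{Introduction}

A heat buffer lets a household buy energy when it is cheap and use the heat later. Fink and Hurink \cite{FH15,FH20} studied the resulting planning problem for a converter, such as a boiler or a heat pump, which is either on or off. Their greedy algorithm \cite{FH20} needs time $\Oh(T\alpha(T))$ for $T$ time intervals, where $\alpha$ is the inverse Ackermann function.

The greedy approach has three limitations. It needs the prices in sorted order. It decides the intervals one after another. Finally, it treats all admissible states of the buffer as equally good, whereas a user may accept a cooler house or a late delivery in return for a compensation. Once such penalties are present, the order of the prices no longer determines the optimal plan. This paper gives an algorithm which addresses all three points.

\subsection{Problem statement and results}\label{sec:overview}

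For $t=1,\dots,T$, the variable $x_t$ says whether the converter runs in interval $t$. A run costs $P_t$, which may be negative, and yields $H>0$ units of heat. The demand is $D_t$, and $s_t$ is the state of charge at the start of the interval, with $s_1$ given. The constraints are
\begin{equation}\label{eq:model}
s_{t+1}=s_t+Hx_t-D_t,\qquad L_{t+1}\le s_{t+1}\le U_{t+1},\qquad x_t\in\{0,1\}\qquad (t=1,\dots,T).
\end{equation}
Writing $a^+=\max\{a,0\}$, we minimize
\begin{equation}\label{eq:objective}
\sum_{t=1}^T \bigl(P_tx_t+C_t(s_{t+1})\bigr),\qquad\text{where}\quad
C_t(s)=\gamma_t s+\sum_{k=1}^K\omega_{k,t}\,(s-\theta_{k,t})^+ .
\end{equation}
Here $0\le K\le T$, the $\gamma_t$ are arbitrary, $\omega_{k,t}\ge0$, and $\theta_{1,t}\le\dots\le\theta_{K,t}$ are the \emph{thresholds}. If $K\ge1$, we assume that the demands are non-negative. The problem of \cite{FH20} is the case $C_t=0$. We measure how much the thresholds move by
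\[
V=\frac1H\sum_{k=1}^K\sum_{t=1}^{T-1}|\theta_{k,t+1}-\theta_{k,t}|.
\]
Thus $V=0$ for fixed thresholds, however the slopes vary.

Our result, Theorem~\ref{thm:main}, is a deterministic algorithm for this problem which performs
\[
\Oh((K+1)T+V)
\]
operations and runs in parallel time $\Oh(\log T\,(\log\log T)^2)$. For fixed thresholds, and more generally for $V=\Oh((K+1)T)$, the number of operations is linear in the input size. In particular, the problem of \cite{FH20} is solved with $\Oh(T)$ operations in almost logarithmic time.

The main idea is to restrict the cumulative production to coarse grids at a few points in time, which makes dynamic programming cheap. From the resulting tables we obtain the \emph{exact} optimum of an instance with slightly different demands. We do this once with larger and once with smaller demands. The two plans enclose the true optimum and agree almost everywhere, so most variables can be fixed. Fixing variables does not reduce the number of breakpoints. We therefore round the breakpoints before the recursive call and repair the error afterwards.

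We count arithmetic operations and comparisons at unit cost; unlike the greedy algorithm, ours also adds prices. After the reformulation in Section~\ref{sec:reform}, costs are only added, subtracted, compared, and multiplied or divided by integers of $\Oh(\log T)$ bits. The parallel model is the common CRCW PRAM. \emph{Work} is the total number of operations, and it also bounds the running time on one processor. We use the following standard tools (see \cite{JaJa}) on arrays of length polynomial in $T$, often on many arrays at once.
\begin{enumerate}[label=(P\arabic*)]\itemsep=0em
\item\label{p:scan} Prefix sums, prefix maxima, deleting marked entries, and merging two sorted lists take linear work and time $\Oh(\log T)$.
\item\label{p:merge} Merging $k$ non-empty sorted lists of total length $n$ takes work $\Oh(kn)$ and time $\Oh(\log T)$: merge all pairs and add up the ranks.
\item\label{p:min} Finding a smallest of $k$ values takes work $\Oh(k^2)$ and constant time.
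\end{enumerate}

\section{Related works and applications}

Without storage costs, local heating is a resource allocation problem with nested lower and upper bounds. Vidal, Gribel and Jaillet \cite{VGJ} solve such problems with linear or quadratic costs in time $\Oh(T\log T)$. The dual linear program is a total variation problem on a chain, for which Kolmogorov, Pock and Rol\'inek \cite{KPR} gave an $\Oh(T\log\log T)$ algorithm. If the cumulative production is bounded from one side only, the problem amounts to scheduling unit jobs with deadlines and profits. Berendsohn, Gorbachev and Kozma \cite{BGK} recently solved this case in linear time by a sequential algorithm based on soft heaps, and they credit G\"orgens with an independent solution. Atallah, Goodrich and Kosaraju \cite{AGK} studied the parallel evaluation of related sequences of priority queue operations. We know of no earlier algorithm for local heating with linear work and polylogarithmic time.

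With storage costs, the problem belongs to discrete lot sizing. Van Vyve \cite{VV} solves the all-or-nothing problem with backlogging in time $\Oh(T^2)$. Ahuja and Hochbaum \cite{AH} solve capacitated lot sizing with linear costs and backorders in time $\Oh(T\log T)$. Tseng and Luo \cite{TL} compute serially nested sums and infimal convolutions of convex piecewise linear functions with $n$ breakpoints in time $\Oh(n\log n)$. For fixed $K\ge1$ this gives $\Oh(T\log T)$, the best published bound for our problem that we know of. The last two methods allow arbitrary production capacities, while our improvement uses the common batch size $H$.

Several of our tools are borrowed. Section~\ref{sec:sens} uses the standard exchange argument for $\mathrm{M}^\natural$-convex functions \cite{Murota}, and monotonicity of optimal solutions is also the basis of \cite{VGJ}. Inequality \eqref{eq:L} is the translation submodularity of $\mathrm{L}^\natural$-convex functions, and Lemma~\ref{lem:prox} is a special case of their proximity theorem \cite{IS,Murota}. We include proofs of what we need. Discarding most candidates in every round is familiar from selection \cite{BFPRT}, and increasing the rate of reduction from round to round follows Cole \cite{Cole}.

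Storage costs extend the applications of the model as follows.
\begin{description}\itemsep=0em
\item[Comfort bands:] If the state of charge represents the temperature of a house or a fridge, two thresholds describe the preferred range. The penalties for leaving it may depend on the time of day.
\item[Hot water reserve:] One threshold penalizes the use of a safety reserve.
\item[Backlogging:] One threshold at zero gives discrete lot sizing with arbitrary time-dependent non-negative holding and backlogging rates, and with bounds on stock and backlog.
\end{description}
With fixed thresholds, each of these problems is solved with $\Oh(T)$ operations.

\section{Reformulation of the problem}\label{sec:reform}

An \emph{instance} $I$ consists of \emph{slots} $1,\dots,N$. Slot $t$ has a price $p_t$ and a non-empty list of \emph{kinks} $(z,w)$, each with a position $z\in\Z$ and a weight $w\ge0$. The list is sorted by position, and kinks at the same position are always united by adding their weights. The cost of $x\in\{0,1\}^N$ is
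\begin{equation}\label{eq:cost}
\sum_{t=1}^N\bigl(p_tx_t+f_t(y_t)\bigr),\qquad\text{where}\quad
y_t=\sum_{i\le t}x_i,\qquad f_t(y)=\sum_{(z,w)\text{ of slot }t}w\,(y-z)^+ .
\end{equation}
There are no further constraints. The \emph{variation} of a sequence $(z_t)_t$ is $\sum_t|z_{t+1}-z_t|$.

\begin{lemma}\label{lem:reform}
With work $\Oh((K+1)T)$ and in time $\Oh(\log T)$, problem \eqref{eq:model}--\eqref{eq:objective} reduces to an instance with $T$ slots and the following property. There are $\kappa=2K+2$ sequences $(z_{k,t})_t$ with values in $\{0,\dots,T+1\}$ and total variation $\Oh(\kappa T+V)$ such that the kinks of slot $t$ lie at $z_{1,t},\dots,z_{\kappa,t}$.
\end{lemma}

\begin{proof}
We have $s_{t+1}=Hy_t-E_t$, where $E_t=\sum_{i\le t}D_i-s_1$. As in \cite{FH15,FH20}, the bounds on the buffer become $A'_t\le y_t\le B'_t$ with
\[
A'_t=\max\{0,\ceil{(L_{t+1}+E_t)/H}\},\qquad B'_t=\min\{t,\floor{(U_{t+1}+E_t)/H}\}.
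\]
If $A'_t>B'_t$ for some $t$, the problem is infeasible. Otherwise, since $y$ is non-decreasing, we may use the bounds $A_t=\max_{i\le t}A'_i$ and $B_t=\min_{i\ge t}B'_i$. Both sequences are non-decreasing with values in $[0,T]$.

A threshold contributes $H\omega_{k,t}(y_t-\zeta_{k,t})^+$, where $\zeta_{k,t}=(\theta_{k,t}+E_t)/H$. We project $\zeta_{k,t}$ onto $[0,T]$, which changes the objective by a constant. Let $V_k$ be the contribution of threshold $k$ to $V$. As $E_t$ is non-decreasing, the decreases of $(\zeta_{k,t})_t$ sum to at most $V_k$. Hence its variation is at most $T+2V_k$, and that of $(\floor{\zeta_{k,t}})_t$ is at most $2T+2V_k$. For integer $y$ and $\rho=\zeta-\floor{\zeta}$ we have
\[
(y-\zeta)^+=(1-\rho)\,(y-\floor\zeta)^+ +\rho\,(y-\floor\zeta-1)^+ ,
\]
so each threshold gives two sequences of kinks. A term linear in $y_t$ is absorbed by adding its coefficient to the prices of slots $1,\dots,t$.

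At this point, the costs of any two 0-1 sequences differ by less than $M=1+\sum_t|p_t|+TW$, where $W$ is the total weight of the kinks. We replace the bounds by the penalties
\[
M(A_t-y_t)^+ +M(y_t-B_t)^+=M(y_t-A_t)^+ +M(y_t-B_t)^+ -My_t+MA_t,
\]
and again absorb the linear terms and drop the constants. This adds the two sequences $(A_t)_t$ and $(B_t)_t$. If an optimum of the resulting instance satisfies the bounds, it solves the original problem. Otherwise that problem is infeasible. All steps are covered by \ref{p:scan}.
\end{proof}

We call the sequences $(z_{k,t})_t$ \emph{tracks}. We may assume that $T$ is a power of two, by appending slots of price $1$ on which the tracks stay constant and have weight zero. Let $\Lambda$ be $\kappa T$ plus the total variation of the tracks. Then $\Lambda=\Oh((K+1)T+V)$.

To break ties, we replace $p_t$ by $p_t+t\eta$ for a positive infinitesimal $\eta$. Formally, costs are pairs of reals which are compared lexicographically. They form an ordered vector space over the rationals, and our arguments use nothing more. An optimum remains optimal when $\eta$ is dropped. In every instance below, the prices are those of distinct original slots and the weights do not involve $\eta$. Therefore
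\begin{equation}\label{eq:generic}
\text{flipping one entry of $x$, or exchanging a zero and a one, changes the cost.}
\end{equation}

\section{Sensitivity of optimal solutions}\label{sec:sens}

We need to know how the optimum reacts to a change of the demands and to a displacement of the kinks. Both answers follow from one exchange argument.

\begin{lemma}\label{lem:swap}
Let $x$ and $x'$ be optimal for two instances with the same prices and with functions $f_t$ and $f'_t$, respectively. Let $y$ and $y'$ be their partial sums. Then there is no pair $1\le i<j\le N+1$ such that
\begin{enumerate}[label=(\alph*)]\itemsep=0em
\item $x_i=0$ and $x'_i=1$,
\item either $j=N+1$, or $x_j=1$ and $x'_j=0$, and
\item $f_t(y_t+1)-f_t(y_t)\le f'_t(y'_t)-f'_t(y'_t-1)$ for $i\le t<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Swap the entries of $x$ and $x'$ at $i$, and also at $j$ if $j\le N$. For $i\le t<j$ this raises $y_t$ and lowers $y'_t$ by one. The other partial sums and the total of the prices paid do not change. By (c), the sum of the two costs does not increase. But both costs increase strictly, by optimality and \eqref{eq:generic}.
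\end{proof}

For $e=(e_0,\dots,e_{N-1})\in\Z^N$, let $I[e]$ be the instance in which $f_t(y)$ is replaced by $f_t(y+e_0+\dots+e_{t-1})$. One may think of $e_t$ as free heat delivered between slots $t$ and $t+1$. Inequalities between vectors are meant componentwise.

\begin{lemma}\label{lem:mono}
Let $e\le e'$, and let $x$ and $x'$ be optimal for $I[e]$ and $I[e']$, respectively. Then $x\ge x'$ and $\sum_t(x_t-x'_t)\le\sum_t(e'_t-e_t)$. In particular, the optimum of an instance is unique.
\end{lemma}

\begin{proof}
Let $\delta_t=y'_t-y_t+\sum_{i<t}(e'_i-e_i)$. Then $\delta_0=0$ and $\delta_t-\delta_{t-1}\ge x'_t-x_t$. So $\delta$ can decrease only in a slot with $x_t=1$ and $x'_t=0$, which we call a \emph{descent}. By convexity, the inequality in (c) holds whenever $\delta_t\ge1$. It holds with the roles of the two solutions reversed whenever $\delta_t\le-1$.

Suppose that $x_u=0$ and $x'_u=1$. If $\delta_u\ge1$, let $j$ be the first descent after $u$, or $N+1$ if there is none. Then $\delta_t\ge1$ for $u\le t<j$, and the pair $(u,j)$ contradicts Lemma~\ref{lem:swap}. If $\delta_u\le0$, then $\delta_{u-1}\le-1$, so there is a last descent $i$ before $u$. Now $\delta_t\le-1$ for $i\le t<u$, and the pair $(i,u)$ contradicts Lemma~\ref{lem:swap} with the roles reversed. Hence $x\ge x'$.

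If the second claim fails, then $\delta_N\le-1$. For the last descent $i$, the pair $(i,N+1)$ again contradicts Lemma~\ref{lem:swap} with the roles reversed. Uniqueness is the case $e=e'$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $I'$ arise from $I$ by changing the position of every kink by at most $\beta$. Then the partial sums of the two optima satisfy $|y_t-y'_t|\le\beta$ for all $t$.
\end{lemma}

\begin{proof}
Suppose that $\max_t(y'_t-y_t)>\beta$, and let $i,\dots,j-1$ be a maximal run of slots in which this maximum is attained. Then (a) and (b) hold. The left side of (c) is the total weight of the kinks of slot $t$ with $z\le y_t$. In $I'$ these kinks lie at positions at most $y_t+\beta\le y'_t-1$, so they all contribute to the right side. This contradicts Lemma~\ref{lem:swap}. The opposite inequality is symmetric.
\end{proof}

\section{Enclosing the optimal solution}\label{sec:enclose}

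In this section, $I$ is an instance whose number of slots $N$ is a power of two, and the accuracy parameter $r\ge128$ is also a power of two. We compute two 0-1 sequences which enclose the optimum and differ in at most $128N/r$ slots.

A \emph{block} of height $h$ is a set of slots $\{l+1,\dots,l+m\}$, where $m=2^h$ divides $l$. The blocks form a binary tree. With height $h$ we associate the grid $\Delta_h\Z$, where
\[
\Delta_h=\max\bigl\{1,\;2^{\floor{7h/8}}/r\bigr\}.
\]
Note that $\Delta_0=1$, that $\Delta_h/\Delta_{h-1}\in\{1,2\}$, that $\Delta_h$ divides $2^h$, and that $2^h/\Delta_h\le 2r\,2^{h/8}$. For $0\le t<N$, let $\nu(t)$ be the largest $h\le\log_2N$ such that $2^h$ divides $t$.

For every block $v$ of height $h$ we define a function $F_v$ on $(\Delta_h\Z)^2$. For a single slot $t$, let
\begin{equation}\label{eq:leaf}
F_t(a,c)=p_t\,(c-a)+f_t(c)\quad\text{if } c-a\in\{0,1\},\qquad F_t(a,c)=\infty\quad\text{otherwise.}
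\end{equation}
If $v$ has the left child $v'$ and the right child $v''$, let
\begin{equation}\label{eq:rec}
G_v(a,c)=\min_{b\in\Delta_{h-1}\Z}\bigl(F_{v'}(a,b)+F_{v''}(b,c)\bigr)\qquad\text{for } a,c\in\Delta_{h-1}\Z,
\end{equation}
and let $F_v$ be the restriction of $G_v$ to $(\Delta_h\Z)^2$. By induction, $F_v(a,c)$ is finite exactly if $0\le c-a\le m$. It is the least cost, within the block, of a path $a=y_l,y_{l+1},\dots,y_{l+m}=c$ with steps $0$ and $1$ such that $y_t\in\Delta_{\nu(t)}\Z$ for $l<t<l+m$.

Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and let $\one$ be the all-ones vector. We say that a function $F$ on $(\Delta\Z)^n$ satisfies \eqref{eq:L} if
\begin{equation}\label{eq:L}
F(\xi)+F(\xi')\ge F\bigl((\xi-\mu\one)\vee\xi'\bigr)+F\bigl(\xi\wedge(\xi'+\mu\one)\bigr)
\end{equation}
for all $\xi,\xi'$ and all $\mu\in\Delta\Z$ with $\mu\ge0$. In each coordinate, the two arguments on the right have the same sum as those on the left and lie between them. In particular, linear functions satisfy \eqref{eq:L} with equality. For $n=1$, the choice $\xi=\xi'+2\Delta$ and $\mu=\Delta$ shows that \eqref{eq:L} implies convexity.

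\begin{lemma}\label{lem:L}
All functions $F_v$ and $G_v$ satisfy \eqref{eq:L}. This remains true after adding a linear function and after minimizing over one of the two variables.
\end{lemma}

\begin{proof}
The set $\{(a,c): 0\le c-a\le1\}$ is closed under $\vee$, $\wedge$ and translation along $\one$. Together with the observation above and the convexity of $f_t$, this gives \eqref{eq:L} for $F_t$. The inequality is clearly preserved by introducing an unused variable, by sums, and by restriction to a coarser grid. It is also preserved by minimizing over a variable: extend $\xi$ and $\xi'$ by minimizers and apply \eqref{eq:L} to the extended vectors. The minimizers exist, since only finitely many choices have a finite value.
\end{proof}

\begin{lemma}\label{lem:prox}
Let $F$ satisfy \eqref{eq:L} on $(\Delta\Z)^2$, and let $\xi^0$ minimize $F$ over $(2\Delta\Z)^2$ with $F(\xi^0)<\infty$. Then $F$ has a minimizer $\xi$ with $\|\xi-\xi^0\|_\infty\le2\Delta$.
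\end{lemma}

\begin{proof}
We may assume that $\Delta=1$ and $\xi^0=0$. It suffices to replace any $\xi$ with $\|\xi\|_\infty\ge3$ by a point with a smaller $\ell_1$-norm and no larger value. Property \eqref{eq:L} is invariant under exchanging the coordinates and under $\xi\mapsto-\xi$, so let $\xi_1\ge3$ and $\xi_1\ge\xi_2$. We apply \eqref{eq:L} with $\xi'=0$. If $\xi_2\ge2$, then $\mu=2$ gives
\[
F(\xi)+F(0)\ge F(\xi_1-2,\xi_2-2)+F(2,2).
\]
If $\xi_2\le1$, then $\mu=\xi_1-2$ gives
\[
F(\xi)+F(0)\ge F(2,0)+F(\xi_1-2,\xi_2).
\]
The claim follows because $F(2,2)$ and $F(2,0)$ are at least $F(0)$.
\end{proof}

The next lemma is the central step. It turns the error caused by the grids into a change of the demands whose size is known in advance. Let
\[
d_t=4(\Delta_{\nu(t)}-1)\qquad\text{for }0\le t<N.
\]

\begin{lemma}\label{lem:descend}
One pass from the root to the leaves of the tree yields a vector $e$ with $-d\le e\le d$ together with the optimum of $I[e]$.
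\end{lemma}

\begin{proof}
We choose multipliers $\lambda_0,\dots,\lambda_N$ and assign a pair $(a_v,c_v)$ to every block $v=\{l+1,\dots,l+m\}$. If $v$ has height $h$, we require that
\begin{equation}\label{eq:inv}
(a_v,c_v)\ \text{ minimizes }\ F_v(a,c)+\lambda_l\,a-\lambda_{l+m}\,c\ \text{ over }(\Delta_h\Z)^2 .
\end{equation}

\textit{The root.} Let $v$ be the root and $\Delta$ its grid width. The function $\chi(a)=\min_cF_v(a,c)$ is finite, and it is convex by Lemma~\ref{lem:L}. Put $\lambda_N=0$ and $\lambda_0=(\chi(0)-\chi(\Delta))/\Delta$. The convex function $\chi(a)+\lambda_0a$ has equal values at $0$ and $\Delta$, so $0$ minimizes it. Thus \eqref{eq:inv} holds for $a_v=0$ and a minimizer $c_v$ of $F_v(0,\cdot)$.

\textit{From a block to its children.} Let \eqref{eq:inv} hold for $v$, and put $\Delta=\Delta_{h-1}$. We first find a minimizer $(\bar a,\bar c)$ of $G_v(a,c)+\lambda_la-\lambda_{l+m}c$. If $\Delta_h=\Delta$, we take $(a_v,c_v)$. Otherwise, by Lemma~\ref{lem:prox}, we take the best of the $25$ grid points within distance $2\Delta$ of $(a_v,c_v)$. In both cases
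\begin{equation}\label{eq:drift}
|\bar a-a_v|\le2(\Delta_h-\Delta_{h-1})\qquad\text{and}\qquad|\bar c-c_v|\le2(\Delta_h-\Delta_{h-1}).
\end{equation}
Let $\bar b$ attain the minimum in \eqref{eq:rec} for $(\bar a,\bar c)$. The functions
\[
\varphi(b)=\min_a\bigl(F_{v'}(a,b)+\lambda_la\bigr),\qquad \psi(b)=\min_c\bigl(F_{v''}(b,c)-\lambda_{l+m}c\bigr)
\]
are finite and convex on $\Delta\Z$. The point $\bar b$ minimizes $\varphi+\psi$, and at $\bar b$ the two minima are attained by $\bar a$ and $\bar c$. Define $\lambda=\lambda_{l+m/2}$ by
\[
\lambda\Delta=\max\bigl\{\varphi(\bar b)-\varphi(\bar b-\Delta),\ \psi(\bar b)-\psi(\bar b+\Delta)\bigr\}.
\]
Each of these two terms is at most $\varphi(\bar b+\Delta)-\varphi(\bar b)$ and at most $\psi(\bar b-\Delta)-\psi(\bar b)$. Indeed, two of the four inequalities express convexity, and the other two express the optimality of $\bar b$. Hence $\bar b$ is a local, and therefore global, minimizer of both $\varphi(b)-\lambda b$ and $\psi(b)+\lambda b$. So \eqref{eq:inv} holds for $v'$ with the pair $(\bar a,\bar b)$ and for $v''$ with the pair $(\bar b,\bar c)$.

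\textit{The leaves.} Let $(a_t,c_t)$ be the pair of slot $t$. Put
\[
x_t=c_t-a_t,\qquad e_0=a_1,\qquad e_t=a_{t+1}-c_t\quad(0<t<N).
\]
A boundary $t$ with $0<t<N$ separates two sibling blocks of height $\nu(t)$, and both received the same value $\bar b$ there. Summing \eqref{eq:drift} over the lower heights shows that $c_t$ and $a_{t+1}$ are within $2(\Delta_{\nu(t)}-1)$ of $\bar b$. Likewise, $a_1$ is within $2(\Delta_{\nu(0)}-1)$ of $0$. Hence $|e_t|\le d_t$ for all $t$.

For any $\tilde x\in\{0,1\}^N$, define $\tilde a_1=e_0$, $\tilde c_t=\tilde a_t+\tilde x_t$ and $\tilde a_{t+1}=\tilde c_t+e_t$. The cost of $\tilde x$ in $I[e]$ is $\sum_tF_t(\tilde a_t,\tilde c_t)$. Since $\lambda_N=0$, it equals
\[
\sum_{t=1}^N\bigl(F_t(\tilde a_t,\tilde c_t)+\lambda_{t-1}\tilde a_t-\lambda_t\tilde c_t\bigr)-\sum_{t=0}^{N-1}\lambda_te_t .
\]
The second sum does not depend on $\tilde x$. For $\tilde x=x$ we get $(\tilde a_t,\tilde c_t)=(a_t,c_t)$, which minimizes every term of the first sum by \eqref{eq:inv}. So $x$ is optimal for $I[e]$.
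\end{proof}

The functions $F_v$ have infinite domains, but they need to be stored only near the kinks. The \emph{cells} of a block with $m$ slots are the intervals $[im,(i+1)m)$ for $i\in\Z$. A cell is \emph{occupied} if it contains the position of a kink of the block. Let $q_h$ be the number of occupied cells, summed over all blocks of height $h$. Then $q_h\ge N/2^h$, and $q_0$ is the number of kinks. Put
\[
Q(I)=\sum_{h=0}^{\log_2N}2^{h/2}q_h .
\]

\begin{lemma}\label{lem:tables}
The pass of Lemma~\ref{lem:descend}, including the computation of all required values of the functions $F_v$, takes work $\Oh(r^4Q(I))$ and time $\Oh(\log T\log\log T)$.
\end{lemma}

\begin{proof}
\textit{Representation.} Let $v$ have $m$ slots and grid width $\Delta$. \emph{Row} $a$ of $v$ consists of the values $F_v(a,a+j)$ for $j=0,\Delta,\dots,m$. For each occupied cell $[im,(i+1)m)$ we store the rows of all grid points $a\in[(i-2)m,(i+2)m]$.

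Let $a<a'$ be grid points such that no kink of $v$ lies in the open interval $(a,a'+m)$. Then all $f_t$ with $t\in v$ are affine on $[a,a'+m]$. Translating a path by $\Delta$ within this range preserves the grid conditions and changes its cost by an amount which does not depend on the path. Hence the rows from $a$ to $a'$ depend affinely on their index.

Now suppose that row $a$ is not stored. If some occupied cell starts at or below $a$, let $im$ be the last such start. Then $((i+2)m-\Delta,\,a+m)$ contains no kink, so row $a$ follows by linear extrapolation from the stored rows $(i+2)m-\Delta$ and $(i+2)m$. Otherwise, let $im$ be the start of the first occupied cell, and extrapolate from the rows $(i-2)m$ and $(i-2)m+\Delta$.

Thus $F_v(a,c)$ is available in constant time once $a$ has been located in the sorted list of occupied cells of $v$. As the cells are disjoint and have length $m$, every number within $\Oh(m)$ of $a$ can then be located in constant time as well.

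\textit{Lists of cells.} The lists of height $0$ are given. For $h'>h$, the list of a block of height $h'$ is obtained by merging the lists of its $2^{h'-h}$ descendants of height $h$, replacing each cell by the larger cell containing it, and deleting repetitions. We do this at once for all $h'$ with $h<h'\le 3h/2+1$, and continue from the largest such $h'$. By \ref{p:merge}, this stage takes work $\Oh(2^{h/2}q_h)$ and time $\Oh(\log T)$. There are $\Oh(\log\log T)$ stages. Afterwards, one round of merges locates the start of every occupied cell in the lists of both children, with total work $\Oh(\sum_hq_h)$.

\textit{Stored rows.} We proceed by increasing height. Let $R=r2^{h/8}$. An occupied cell of height $h$ has $\Oh(R^2)$ stored values. For $h=0$ they are given by \eqref{eq:leaf}, where $f_t$ is evaluated from prefix sums of $w$ and $wz$ over the kinks of slot $t$. For $h>0$, each value is a minimum of $\Oh(R)$ terms by \eqref{eq:rec}. All arguments lie within $\Oh(m)$ of the cell, so each term is available in constant time. By \ref{p:min}, height $h$ takes constant time and work $\Oh(R^4q_h)=\Oh(r^42^{h/2}q_h)$. The cells of one height are kept in one array and all need the same number of processors, so allocating processors takes no extra time.

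\textit{The pass.} At the root, we locate $0$ in its list. For each block $v$, we locate $a_v$ in the lists of its children by comparing it with all pairs of consecutive entries. The proof of Lemma~\ref{lem:descend} then requires a constant number of minima of $\Oh(R)$ terms, with all arguments within $\Oh(m)$ of $a_v$. So height $h$ takes constant time and work $\Oh(q_{h-1}+R^2q_h)$. Summing over the heights gives the stated bounds.
\end{proof}

Lemma~\ref{lem:descend} does not control the signs of the $e_t$. We obtain this control by shifting the demands beforehand.

\begin{lemma}\label{lem:enclose}
Let $x^\star$ be the optimum of $I$. With work $\Oh(r^4Q(I))$ and in time $\Oh(\log T\log\log T)$, one can compute 0-1 sequences $x^-\le x^\star\le x^+$ which differ in at most $128N/r$ slots.
\end{lemma}

\begin{proof}
We have $d_t\le4\cdot2^{7\nu(t)/8}/r$. A block $\{l+1,\dots,l+m\}$ has $m/2^{h+1}$ inner boundaries $t$ with $\nu(t)=h$, for each $h<\log_2m$. Therefore
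\begin{equation}\label{eq:dsum}
\sum_{l<t<l+m}d_t\le\frac{2m}{r}\sum_{h\ge0}2^{-h/8}\le\frac{25m}{r}.
\end{equation}
Adding $d_0\le4N/r$ to this bound for the root gives $\sum_td_t\le29N/r$.

Apply Lemma~\ref{lem:descend} to $I[d]$ and to $I[-d]$. This yields the optimum $x^-$ of some $I[e']$ with $0\le e'\le2d$, and the optimum $x^+$ of some $I[e]$ with $-2d\le e\le0$. By Lemma~\ref{lem:mono}, we have $x^-\le x^\star\le x^+$, and $x^-$ and $x^+$ differ in at most $4\sum_td_t\le116N/r$ slots.

In $I[\pm d]$, the kinks of slot $t$ are shifted by $\mp\sum_{i<t}d_i$. By \eqref{eq:dsum}, the shifts within a block of $m$ slots differ by at most $m$. The kinks of one cell thus end up in at most three cells. So $Q(I[\pm d])\le3Q(I)$, and Lemma~\ref{lem:tables} gives the bounds on work and time.
\end{proof}

\section{Recursive algorithm}\label{sec:algorithm}

Let $S$ be a set of slots which contains slot $1$ and all slots with $x^-_t\ne x^+_t$. Outside $S$ the optimum equals $x^-$. The \emph{contraction} of $I$ to $S$ is the following instance $J$. Its slots are those of $S$, with their prices. A kink $(z,w)$ of slot $t$ of $I$ is handed to the last slot of $S$ which is not later than $t$, at the position
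\begin{equation}\label{eq:contract}
z-\sum_{i\le t,\ i\notin S}x^-_i .
\end{equation}
If $x$ agrees with $x^-$ outside $S$, then its cost in $I$ and the cost of its restriction in $J$ differ by the constant $\sum_{t\notin S}p_tx^-_t$. So the optimum of $J$, extended by $x^-$, is the optimum of $I$.

The instance $J$ has few slots, but it may have as many kinks as $I$. We reduce their number by rounding their positions. Lemma~\ref{lem:move} bounds the resulting error, and the following lemma removes it.

\begin{lemma}\label{lem:repair}
Consider an instance with $N$ slots and $n$ kinks, where $N$ is a power of two. Suppose that we know integers $Y_t$ and $\beta\ge1$ such that the partial sums of the optimum satisfy $|y^\star_t-Y_t|\le\beta$ for all $t$. Then the optimum can be found with work $\Oh(n+N\beta^4)$ in time $\Oh(\log T)$.
\end{lemma}

\begin{proof}
Put $Y_0=0$. For every slot, form the matrix of the values \eqref{eq:leaf} for all integers $a,c$ with $|a-Y_{t-1}|\le\beta$ and $|c-Y_t|\le\beta$. The values of $f_t$ are obtained by merging these points $c$ with the kinks and using prefix sums. Multiply the $N$ matrices in the $(\min,+)$ sense along a balanced binary tree. By \ref{p:min}, one product takes work $\Oh(\beta^4)$ and constant time. The least entry in row $0$ of the result is the optimal cost. Following the minimizing indices down the tree gives the optimum.
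\end{proof}

Algorithm~\ref{alg:main} combines these steps. It is started with the instance of Section~\ref{sec:reform} and with $\beta=1$.

\begin{algorithm}[ht]
\caption{$\mathrm{Solve}(I,\beta)$\label{alg:main}}
\KwIn{A power of two $\beta$ and an instance $I$ with $N=T/\beta^5$ slots whose kinks lie in $\beta\Z$}
\KwOut{The optimum of $I$}
\BlankLine
$g:=2^{1+\floor{(\log_2\beta)/80}}$ and $r:=256g^5$\;
\lIf{$N<r$}{\KwRet{the optimum found by Lemma~\ref{lem:repair} with $Y=0$ and radius $N$}}
Compute $x^-$ and $x^+$ by Lemma~\ref{lem:enclose}\;
Choose a set $S$ of exactly $N/g^5$ slots which contains all $t$ with $x^-_t\ne x^+_t$ and all $t\equiv1\pmod{2g^5}$\;
Let $J$ be the contraction of $I$ to $S$\;
Obtain $I'$ from $J$ by rounding all kink positions down to multiples of $g\beta$\;
$x':=\mathrm{Solve}(I',g\beta)$\;
Solve $J$ by Lemma~\ref{lem:repair} with $Y_t=\sum_{i\le t}x'_i$ and radius $g\beta$\;
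\KwRet{the optimum of $J$, extended by $x^-$ outside $S$}
\end{algorithm}

The set $S$ exists, because each of its two required parts has at most $N/(2g^5)=128N/r$ slots. It remains to show that the quantity $Q$ decreases along the recursion.

\begin{lemma}\label{lem:count}
In every call $\mathrm{Solve}(I,\beta)$ we have $Q(I)=\Oh(\Lambda/\sqrt\beta)$.
\end{lemma}

\begin{proof}
Each slot of $I$ stands for a run of consecutive original slots. It carries the variable of the first of them and the kinks of all of them. Let $\tau_t$ be the number of original slots $i\le t$ whose variable was fixed to $1$ by an earlier contraction.

Follow the original kink at $z_{k,t}$ through the earlier calls. The shifts \eqref{eq:contract} have lowered it by $\tau_t$ in total. The roundings have lowered it by less than $2\beta$, because the second argument at least doubles from call to call. So its present position lies in $[z_{k,t}-\tau_t-2\beta,\ z_{k,t}-\tau_t]$.

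As $\tau$ is non-decreasing with values in $[0,T]$, the $\kappa$ sequences $(z_{k,t}-\tau_t)_t$ have total variation at most $\Lambda$. Fix a height $h$. For a block $v$ of this height, let $\ell_{k,v}$ be the variation of the $k$-th sequence on the original slots represented by $v$. Then $\sum_{k,v}\ell_{k,v}\le\Lambda$.

The kinks of $v$ which stem from track $k$ lie in an interval of length $\ell_{k,v}+2\beta$. If $2^h\ge\beta$, this interval meets at most $4+\ell_{k,v}/2^h$ cells. If $2^h<\beta$, we use that the interval contains at most $3+\ell_{k,v}/\beta$ multiples of $\beta$. Hence
\[
q_h\le\frac{4\kappa N}{2^h}+\frac{\Lambda}{\max\{2^h,\beta\}}.
\]
Multiplying by $2^{h/2}$ and summing the geometric series gives $Q(I)=\Oh(\kappa N+\Lambda/\sqrt\beta)$. Finally, $\kappa N=\kappa T/\beta^5\le\Lambda/\sqrt\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider the local heating problem \eqref{eq:model}--\eqref{eq:objective} with convex storage costs given by $K\le T$ thresholds of total movement $V$, and with non-negative demands if $K\ge1$. A deterministic algorithm finds an optimal solution, or detects infeasibility, with $\Oh((K+1)T+V)$ unit-cost operations. With the same amount of work, it runs in time $\Oh(\log T\,(\log\log T)^2)$ on a common CRCW PRAM. In particular, the work is $\Oh(T)$ for a constant number of fixed thresholds.
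\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:reform} and then Algorithm~\ref{alg:main}. The last call is correct since $0\le y^\star_t\le N$. In any other call, $x'$ is the optimum of $I'$ by induction. By Lemma~\ref{lem:move}, its partial sums are within $g\beta$ of those of the optimum of $J$. So Lemma~\ref{lem:repair} finds the optimum of $J$, and the call returns the optimum of $I$.

Consider the work of a call other than the last, excluding its recursive call. As $g\le2\beta^{1/80}$, we have $r=\Oh(\beta^{1/16})$. By Lemmas~\ref{lem:enclose} and~\ref{lem:count}, computing $x^-$ and $x^+$ takes work
\[
\Oh(r^4\Lambda/\sqrt\beta)=\Oh(\Lambda\beta^{-1/4}).
\]
The set $S$ and the shifts \eqref{eq:contract} are found by prefix sums. Each slot of $J$ receives at most $2g^5$ sorted lists of kinks, so $J$ and $I'$ are built with work $\Oh(g^5q_0)$ by \ref{p:merge}. Solving $J$ takes work
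\[
\Oh\bigl(q_0+(N/g^5)(g\beta)^4\bigr)=\Oh(q_0+T/\beta).
\]
Since $q_0\le Q(I)$, all these terms are $\Oh(\Lambda\beta^{-1/4})$. The values of $\beta$ are distinct powers of two, so these calls take work $\Oh(\Lambda)$ in total. The last call has $N<r$ and $\beta\le T$, and it takes work $\Oh(q_0+r^5)=\Oh(\Lambda)$. Recall that $\Lambda=\Oh((K+1)T+V)$.

From one call to the next, $\log_2\beta$ grows by at least $1$ and by a factor of at least $81/80$. As $\beta\le T$, there are $\Oh(\log\log T)$ calls. Each takes time $\Oh(\log T\log\log T)$.
\end{proof}

The parallel time is close to the best possible. Beame and H{\aa}stad \cite{BH} proved that a CRCW PRAM with polynomially many processors needs time $\Omega(\log T/\log\log T)$ to compute the parity of $T$ bits, whatever its instruction set. Use the bits as prices, without storage costs, and require only that the converter runs at least $j$ times. An optimal plan uses an interval of price $1$ exactly if fewer than $j$ bits are zero. Optimal plans for $j=1,\dots,T$, computed side by side, therefore give the parity in constant additional time. So the same lower bound holds for local heating.

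\section{Conclusion}

For non-negative demands, local heating with convex penalties at fixed storage levels can be solved with a linear number of operations. The same algorithm runs within a factor $\Oh((\log\log T)^3)$ of the best parallel time attainable with polynomially many processors. The constants in our analysis are large, and we do not claim a practical advantage over the greedy algorithm of \cite{FH20} where that algorithm applies.

Two questions are not answered here. The first is whether the term $V$ can be removed, which would give linear work for thresholds that move arbitrarily. The second is whether the same bounds hold with storage costs when the converter is replaced by a valve with arbitrary real, time-dependent capacities. Our proof needs equal batches to conclude that a small change of the demands affects only a few variables.

\end{document}
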